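# Small but not Harmless: On the Limits of Learnability Under Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a loss is Lipschitz in the features, an accurate imputation changes the empirical risk of every model only slightly. It is natural to conclude that a learnable problem remains learnable after such an imputation. We show that this conclusion fails for general, non-convex, bounded losses, when the imputation may depend on the training set and the learner sees only the imputed data. We give three contributions: 1) we construct a Lipschitz problem on the unit ball of $\ell_2$ that is learnable from $m$ complete examples at rate $O(\sqrt{\log m/m})$, but on which every algorithm has worst-case expected excess risk at least $1/4$, for every $m$ and every noise level $\epsilon>0$; 2) for given $m$ and $\epsilon\le 1/2$, we obtain the same failure in dimension $(m/\epsilon)^{O(\log(1/\epsilon))}$; 3) we show that in dimension $d$, for fixed accuracy and Lipschitz constant and small $\epsilon$, $O(n(1+\epsilon d))$ imputed examples can replace $n$ complete ones, and that this order is optimal when $\epsilon n$ and $\epsilon d$ exceed a constant.

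**Keywords:** Imputation · Missing Data · Learnability · Lower Bounds

## 1 Introduction

A common way to learn from incomplete data is to fit an imputation method on the training set, fill in the missing entries, and pass the result to a standard learning algorithm. Theory for this pipeline has mostly addressed consistency [13] or specific models, such as linear predictors [2].

Campagner [8] proposed a general theory. Its Theorems 1 and 2 together state that, for a loss that is $L$-Lipschitz in the features, an algorithm that generalizes on complete data also generalizes after imputation with noise $\epsilon$, up to a penalty $L\epsilon+O(m^{-1/2})$. Neither uniform convergence nor a bound on the dimension enters this guarantee. That paper leaves open the search for lower bounds, and asks what happens for learnable problems without uniform convergence.

Lower bounds for learning with missing features usually rest on the information removed by missingness [7, 11]. The obstacle we study is different: the imputed values depend on the whole training set. The closest work therefore compares adversaries that see the sample with adversaries that do not. Blanc and Valiant [6] show that subsampling makes the two equivalent, using $O(n^4\log^2|X|)$ examples in place of $n$ on a finite domain $X$, at constant accuracy. Their lower bound in terms of $|X|$ applies only to subsampling. Separations against all algorithms are known for mean testing [9] and distribution learning [14]. In those separations, however, the adversary controls a fraction of the examples outright, which is harmless once the fraction is far below $1/n$. They do not tell whether a learnable Lipschitz problem tolerates *some* positive amount of imputation noise.

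In this paper we show that it need not. First, we construct one learnable Lipschitz problem that tolerates no positive noise level, even under constant imputation of features missing completely at random. Second, we realize the obstruction in a dimension that, for fixed $\epsilon$, is polynomial in $m$. Hence the above guarantee does not hold as stated, and no other learning algorithm attains a dimension-free excess risk bound in its place. Finally, we give a guarantee that does hold in finite dimension, and a range of parameters in which its sample size is optimal. All lower bounds concern non-convex losses and learners that are not told which entries were imputed. Proofs are in the Appendix.

## 2 Background and Mathematical Notation

A *problem* consists of a subset $X$ of a normed space, a target space $Y$, a set of models $\mathcal H$ and a loss $l:X\times Y\times\mathcal H\to[0,1]$. It is *$L$-Lipschitz* if $|l(x,y,h)-l(x',y,h)|\le L\|x-x'\|$ for all $x,x',y,h$.

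Given a distribution $\mathcal D$ on $X\times Y$, we write $R(h)$ for the true risk and $\hat R_S(h)$ for the empirical risk on $S$. The *excess risk* is $R(h)-\inf_{\mathcal H}R$, and $\mathcal D$ is *realizable* if some model has risk zero. A learning algorithm is a measurable, possibly randomized, map from datasets to $\mathcal H$. It has *rate* $\alpha$ if its expected excess risk on $n$ complete examples is at most $\alpha(n)$ for every $\mathcal D$. The problem is *learnable* if some algorithm has a rate tending to zero.

As in [8], a *corruption mechanism* removes features from $S=((x_i,y_i))_{i\le m}\sim\mathcal D^m$ and imputes them using the incomplete dataset, targets included. The learner receives only the result $T=((\hat x_i,y_i))_{i\le m}$. *Constant imputation* computes one vector from the incomplete dataset and replaces each missing entry by the corresponding entry of that vector.

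A mechanism has *noise at most $\epsilon$* if
$$\mathbb E\Big[\frac1m\sum_{i=1}^m\|\hat x_i-x_i\|\Big]\le\epsilon .$$
It is *$\epsilon$-bounded* if, with probability one, it moves every training instance, and any fresh instance from $\mathcal D$, by at most $\epsilon$. An $\epsilon$-bounded mechanism satisfies the small noise condition of [8] at every confidence level. It also ensures
$$\sup_{h\in\mathcal H}|\hat R_S(h)-\hat R_T(h)|\le L\epsilon, \tag{1}$$
so every algorithm satisfies the inequality that defines *noise risk stability* in [8].

## 3 Lipschitz Problems Need not be Learnable under Imputation

Definition 1 of [8] constrains the generalization gap only, and an algorithm that ignores its input has a small gap. For lower bounds against all algorithms we therefore use the excess risk. We return to the gap in Corollary 2.

**Definition 1.** *A problem is* strictly learnable under imputation *if, for some algorithm, the supremum of the expected excess risk over all pairs of a distribution and a corruption mechanism with noise at most $\epsilon$ tends to zero as $m\to\infty$ and $\epsilon\to0$.*

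Our main result is the following.

**Theorem 1.** *There are absolute constants $L,C$ such that, for all $\epsilon\in(0,1/2]$, $m\ge1$ and*
$$d\ge(m/\epsilon)^{C\log(1/\epsilon)},$$
*there is an $L$-Lipschitz problem on the Euclidean unit ball of $\mathbb R^d$, with $Y$ and $\mathcal H$ finite, having the following properties.*

*1) A deterministic algorithm $A_0$ satisfies $\hat R_S(A_0(S))\le\inf_{\mathcal H}\hat R_S+1/n$ on every dataset $S$ of any size $n$. It has rate $3/n+\sqrt{\log(5n^4)/(2n)}$. For every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$,*
$$|R(A_0(S))-\hat R_S(A_0(S))|\le\frac2n+\sqrt{\frac{\log(10n^4/\delta)}{2n}}. \tag{2}$$

*2) For every algorithm $A$ and every sample size at most $m$, there are a realizable $\mathcal D$ and an $\epsilon$-bounded corruption mechanism such that*
$$\Pr\big[R(A(T))\ge1/2\big]\ge1/2 .$$
*The mechanism removes each feature independently with probability $1/2$ and then applies constant imputation.*

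Thus, for every fixed $\epsilon$, a problem that needs a constant number of complete examples can need polynomially many (in $d$) imputed ones. This holds even if the algorithm knows $\epsilon$. Since the first property does not depend on $m$, $\epsilon$ or $d$, the problems can be merged.

**Corollary 1.** *There is an $L$-Lipschitz problem on the unit ball of $\ell_2$, with $Y$ and $\mathcal H$ countable, that satisfies property 1, and satisfies property 2 for all $m\ge1$ and all $\epsilon>0$. It is learnable, but not strictly learnable under imputation.*

**Corollary 2.** *For the problem of Theorem 1 and sample size $m$, there are a distribution and an $\epsilon$-bounded mechanism under which, with probability at least $1/2$,*
$$R(A_0(T))-\hat R_T(A_0(T))\ge\tfrac12-L\epsilon-\tfrac1m .$$

Given Eq. (2), Theorems 1 and 2 of [8] would bound this gap by $L\epsilon+O(\sqrt{\log m/m})$ with probability above $3/4$. For small $\epsilon$ and large $m$ this contradicts Corollary 2. By Eq. (1), the large term is $R(A_0(T))-\hat R_S(A_0(T))$: the model trained on $T$ overfits $S$, although the model trained on $S$ does not. The guarantee is restored if the algorithm's own generalization gap is replaced by a uniform convergence bound. In particular, our example does not affect norm-bounded linear models with Lipschitz losses.

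Intuitively, the models in Theorem 1 are the vertices of a graph without short cycles, and each example says that the right model lies in a small subtree. On complete data, two examples are then enough to describe a good model. However, every vertex has so many neighbours that one of them fits all $m$ targets while failing on half of the future examples. The imputation fills in the features of that neighbour.

The difficulty is to make the loss Lipschitz, since neighbours must be close in $\mathbb R^d$ and distant vertices must be far apart. Graphs of this kind were obtained from $\mathbb Z/2$-homology covers by Arzhantseva, Guentner and Špakula [1]; see also Ostrovskii [17]. Used directly, they give a dimension at least exponential in $m$. We shrink them with Reed–Muller codes, borrowing the idea of the short code [3], and use a base graph defined by quadratic equations [12] to prevent shortcuts.

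Two features of the setting are essential. Firstly, the imputation depends on the training set. If it is fitted on independent data, then $T$ is conditionally i.i.d., and an algorithm with rate $\alpha$ has expected excess risk at most $\alpha(m)+2L\epsilon$. Secondly, the learner does not know which entries were imputed. In our example, the incomplete dataset identifies a model of risk zero with probability at least $1-2^{-m}$ (Remark 1). The failure is caused by filling in the entries.

## 4 The Cost of Imputation in Finite Dimension

Theorem 1 shows that a general guarantee must depend on the dimension. Such a guarantee follows by combining three known tools: subsampling [6], the noise distribution of Hardt and Talwar [10], and the information bound of Xu and Raginsky [19].

**Theorem 2.** *Consider an $L$-Lipschitz problem on a closed subset of a $d$-dimensional normed space, and an algorithm with rate $\alpha$. For all $n\le m$ and $\rho>0$ there is an algorithm whose expected excess risk on $m$ imputed examples, for every $\mathcal D$ and every mechanism with noise at most $\epsilon$, is at most*
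$$\alpha(n)+2L\epsilon+\frac nm+4L\rho+\sqrt{\frac{\epsilon dn}{2\rho m}}. \tag{3}$$
*For $\rho=L^{-1}(L\epsilon dn/m)^{1/3}$, the last two terms sum to at most $5(L\epsilon dn/m)^{1/3}$.*

The choice $n=\lfloor\sqrt m\rfloor$, $\rho=m^{-1/6}$ does not require knowing $\epsilon$. It shows that every learnable Lipschitz problem on a closed finite-dimensional domain is strictly learnable under imputation. Hence the qualitative conclusion of [8] holds in each fixed dimension, with a modified algorithm.

At fixed accuracy and $L$, and for small $\epsilon$, Eq. (3) asks for $m=O(n(1+\epsilon d))$. The next result shows that the product $\epsilon dn$ cannot be avoided in general.

**Theorem 3.** *Let $\epsilon\in(0,1]$, $d\ge6$ and $n\ge4/\epsilon$. There is a $1$-Lipschitz problem on the Euclidean unit ball of $\mathbb R^d$ such that:*

*1) for every $t\ge1$, some algorithm using $2t$ complete examples has, for every $\mathcal D$, expected excess risk at most*
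$$\frac nt+\sqrt{\frac{n\log(1+t/n)}{2t}};$$

*2) if $m\le\epsilon dn/384$, every algorithm has expected excess risk at least $1/32$ for some realizable $\mathcal D$ and some mechanism with noise at most $\epsilon$.*

For this problem, $O(n)$ complete examples give excess risk $1/100$. If moreover $\epsilon\le1/200$ and $\epsilon d\ge1$, Theorems 2 and 3 show that the number of imputed examples needed for excess risk below $1/32$ is $\Theta(\epsilon dn)$.

The two lower bounds are complementary. Theorem 3 is tight, and its mechanism is a standard one: data are missing at random and are imputed by a draw from the correct posterior. However, it requires $\epsilon\ge4/n$. Theorem 1 uses a worst-case fill vector, but lets $\epsilon$ be arbitrarily small while the complete-data sample size stays bounded.

## 5 Conclusion

We showed that learnability, a Lipschitz loss and arbitrarily accurate imputation do not together give a dimension-free guarantee for learning from imputed data. For every fixed noise level, a polynomial dependence on the dimension is necessary in the worst case, and a linear dependence is sufficient up to an additive $2L\epsilon$.

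We did not determine the exponent when the complete-data sample size is bounded and $\epsilon$ is small. It lies between $\Omega(1/\log(1/\epsilon))$ and $1$. It also remains open which subsets of an infinite-dimensional space admit an example as in Corollary 1.

## Appendix: Proofs

### A.1 Learning on Graphs of Large Girth

Let $G$ be a finite graph with girth (length of the shortest cycle) greater than $8N$. Two vertices are joined by at most one path of length at most $4N$, and such a path is a shortest one.

Call a nonempty vertex set *convex* if any two of its vertices are joined by a path of length at most $2N$ whose vertices lie in the set. By uniqueness of paths, a nonempty intersection of convex sets is convex. A ball of radius $N$ in any subgraph of $G$ is convex, because two of its vertices are joined inside it by a walk through the centre of length at most $2N$.

**Lemma 1.** *Let $\mathcal H$ be the vertex set of a finite or countable disjoint union of such graphs, each with its own $N$. Suppose that, for every example $z$ and every $t\in[0,1]$, the set $K_t(z)=\{h:l(z,h)\le t\}$ is empty, convex, or equal to $\mathcal H$. Then property 1 of Theorem 1 holds.*

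The proof is a sample compression argument [15], related to the scheme for tree orders in [4].

*Proof.* Enumerate $\mathcal H$ and let $h_0$ be its first element. Given $z_1,\dots,z_n$, define a candidate for all $i,j\le n$ and $t,t'\in\{0,1/n,\dots,1\}$. If $K_t(z_i)$ and $K_{t'}(z_j)$ are both convex, the candidate is the vertex of $K_{t'}(z_j)$ nearest to the first vertex of $K_t(z_i)$, with ties broken by the enumeration. Otherwise it is $h_0$. Include $h_0$ in any case. There are at most $5n^4$ candidates, and $A_0$ returns one of least empirical risk.

Fix $h^*\in\mathcal H$. Round each $l(z_i,h^*)$ up to a multiple $t_i$ of $1/n$ and put $K_i=K_{t_i}(z_i)$, so that $h^*\in K_i$. We claim that some candidate lies in every $K_i$. Discard the sets equal to $\mathcal H$; if none remain, $h_0$ works. Otherwise let $o$ be the first vertex of one remaining set, and let $P$ be the path of length at most $2N$ from $o$ to $h^*$.

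For each remaining $j$, let $p_j$ be the first vertex along $P$ that lies in $K_j$. By convexity, $K_j$ contains the part of $P$ from $p_j$ to $h^*$. For $w\in K_j$, follow $P$ from $o$ to $p_j$, and then the short path from $p_j$ to $w$ inside $K_j$. The two pieces meet only at $p_j$. They form a path of length at most $4N$, which is therefore a shortest one. Hence $p_j$ is the unique vertex of $K_j$ nearest to $o$, and so it is a candidate.

The last of the $p_j$ along $P$ lies in every $K_j$, which proves the claim. Consequently $\hat R_S(A_0(S))\le\hat R_S(h^*)+1/n$.

Each candidate depends on at most two examples. These contribute at most $2/n$ to $|R-\hat R_S|$, and the other examples are independent of the candidate. Hoeffding's inequality and a union bound give Eq. (2). The sub-Gaussian maximal inequality gives
$$\mathbb E\big[R(A_0(S))-\hat R_S(A_0(S))\big]\le\frac2n+\sqrt{\frac{\log(5n^4)}{2n}}.$$
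Since $\mathbb E\hat R_S(h^*)=R(h^*)$ for every fixed $h^*$, the rate follows. ∎

### A.2 The Graph and its Embedding

Let $N=2^{r-2}$ be the least power of two with $N\ge2/\epsilon^2$. Put $k=m+1$, $\nu=8N+1$ and $s=2\nu k$. We use three published results.

**(F1)** [12] For every prime power $q$ and odd $\nu\ge3$, there is a bipartite graph of girth at least $\nu+5$ whose sides, called points and lines, are copies of $\mathbb F_q^\nu$. A point $p$ and a line $\lambda$ are adjacent exactly when
$$\lambda_i-p_i=\lambda_{i'}\,p_{i''}\qquad(i=2,\dots,\nu),$$
for certain indices $i',i''<i$ determined by $i$.

**(F2)** [16, Ch. 13] Let $Z\subseteq\mathbb F_2^s$. Every polynomial of degree at most $j$ sums to zero over $Z$ if and only if the indicator $1_Z$ has degree at most $s-j-1$. A nonempty set with this property has at least $2^{j+1}$ elements. This holds for any number $s$ of variables.

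**(F3)** [5] There is an absolute constant $\gamma\in(0,1]$ such that the following holds for $0\le D<s$. If $f:\mathbb F_2^s\to\mathbb F_2$ has relative Hamming distance $\eta$ from the polynomials of degree at most $D$, then the sum of $f$ over a uniformly random affine subspace of dimension $D+1$ is nonzero with probability at least $\gamma\min\{1,2^{D+1}\eta\}$.

*The base graph.* Let $B$ be the graph of (F1) with $q=2^k$, and identify $\mathbb F_q$ linearly with $\mathbb F_2^k$. An edge $e=(p,\lambda)$ is then an element of $\mathbb F_2^s$. Multiplication in $\mathbb F_q$ is bilinear over $\mathbb F_2$, so the edge set is the common zero set of polynomials of degree at most two.

Give $e$ the *colour* $c(e)=p_1+\lambda_1\in\mathbb F_2^k$. The equations in (F1) are triangular, so each vertex has exactly one edge of each colour. For $a\in\mathbb F_2^k$, let $E_a$ be the set of edges with $\langle a,c(e)\rangle=0$. This adds one linear equation, so $E_a$ is also defined by polynomials of degree at most two.

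*The cover.* Let $\mathcal P$ be the space of polynomial functions of degree at most $r$ on $\mathbb F_2^s$. Let $\mathcal P^*$ be its dual and $M=\dim\mathcal P$, so that $s\le M\le(s+1)^r$. A set $Z\subseteq\mathbb F_2^s$ defines the functional $[Z]:f\mapsto\sum_{z\in Z}f(z)$, and every functional has this form. Put
$$\operatorname{wt}(g)=\min\{|Z|:[Z]=g\}.$$

The graph $G$ has vertices $(b,g)$, where $b$ is a vertex of $B$ and $g\in\mathcal P^*$. For each edge $e$ of $B$ with endpoints $b,b'$, and each $g$, join $(b,g)$ to $(b',g+[\{e\}])$ by an edge of colour $c(e)$.

Each vertex $v$ has exactly one neighbour $\sigma_c(v)$ along each colour $c$. These neighbours are distinct, and each $\sigma_c$ is an involution. A cycle of $G$ projects to a closed non-backtracking walk of $B$, so $G$ has girth greater than $8N$.

Let $G_a$ be the spanning subgraph formed by the colours orthogonal to $a$. Write $\operatorname{dist}_a$ for its distance, which is infinite between different components.

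**Lemma 2.** *If $u=(b,g)$ and $v=(b',g')$ lie in the same component of $G_a$ and $\operatorname{wt}(g+g')\le N$, then $\operatorname{dist}_a(u,v)\le\operatorname{wt}(g+g')$.*

*Proof.* Project a walk from $u$ to $v$ in $G_a$ to $B$, and let $Z_0\subseteq E_a$ consist of the edges it uses an odd number of times. Then $[Z_0]=g+g'$, and the vertices of odd degree in $Z_0$ form the set $\{b\}\triangle\{b'\}$. Choose $Z\subseteq\mathbb F_2^s$ with $[Z]=[Z_0]$ and $|Z|=\operatorname{wt}(g+g')$.

We first show that $Z\subseteq E_a$. Let $Q$ be one of the polynomials defining $E_a$. For every $f$ of degree at most $r-2$,
$$\sum_{z\in Z:\,Q(z)=1}f(z)=[Z](Qf)=[Z_0](Qf)=0 .$$
The set summed over has at most $N<2^{r-1}$ elements, so it is empty by (F2).

Next, let $O$ be the set of points of $B$ with odd degree in $Z\triangle Z_0$. Then $|O|\le N+2<2^{r+1}$. For every polynomial $f$ of degree at most $r$ in the $\nu k$ binary coordinates of a point,
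$$\sum_{p\in O}f(p)=\sum_{(p,\lambda)\in Z\triangle Z_0}f(p)=0 .$$
Hence $O$ is empty by (F2). The same argument applies to lines.

The vertices of odd degree in $Z$ therefore form the set $\{b\}\triangle\{b'\}$. Moreover $Z$ has no cycle, since $|Z|\le N$. So $Z$ is a path from $b$ to $b'$, empty if $b=b'$. Its lift starting at $u$ lies in $G_a$ and ends at $(b',g+[Z])=v$. ∎

**Lemma 3.** *Let $L=\sqrt{2/\gamma}$ and $d\ge16\cdot2^rM/\gamma$. There is a map $\psi$ from the vertices of $G$ to $\{\pm d^{-1/2}\}^d$ such that:*

*(i) if $u,v$ are adjacent, then $\|\psi(u)-\psi(v)\|\le\epsilon$;*

*(ii) if $N<\operatorname{dist}_a(u,v)<\infty$ for some $a$, then $\|\psi(u)-\psi(v)\|\ge1/L$;*

*(iii) if $0<\operatorname{dist}_a(u,v)<\infty$ for some $a$, then $\psi(u)$ and $\psi(v)$ differ in at least $8M$ coordinates.*

*Proof.* Let $W$ be a uniformly random affine subspace of $\mathbb F_2^s$ of codimension $r$. Its indicator lies in $\mathcal P$. Put $\theta(g)=\Pr[g(1_W)=1]$. For a single edge, $\theta([\{e\}])=2^{-r}$.

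If $g=[Z]$, then $g(1_W)$ is the sum of $1_Z$ over $W$. By (F2), $\operatorname{wt}(g)$ is the Hamming distance of $1_Z$ from the polynomials of degree at most $s-r-1$. Hence (F3) gives
$$\theta(g)\ge\gamma\min\{1,2^{-r}\operatorname{wt}(g)\}. \tag{4}$$

Draw independent copies $W_1,\dots,W_d$, and let $\hat\theta(g)$ be the fraction of them with $g(1_{W_j})=1$. By Eq. (4) and Chernoff's bounds, the probability that $\hat\theta(g)\notin[\theta(g)/2,2\theta(g)]$ for some $g\ne0$ is at most
$$2^{M+1}\exp(-d\gamma2^{-r}/8)\le2^{M+1}e^{-2M}<1 .$$
Fix a draw for which this does not happen, and set $\psi(b,g)_j=d^{-1/2}(-1)^{g(1_{W_j})}$. Then
$$\|\psi(b,g)-\psi(b',g')\|^2=4\hat\theta(g+g').$$

For adjacent vertices this is at most $8\cdot2^{-r}=2/N\le\epsilon^2$. In case (ii), Lemma 2 gives $\operatorname{wt}(g+g')>N$, so by Eq. (4) the squared distance is at least $\gamma/2$. In case (iii), Lemma 2 gives $g\ne g'$, so at least $d\gamma2^{-r}/2\ge8M$ coordinates differ. ∎

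### A.3 Proof of Theorem 1

Since $N<4/\epsilon^2$, we have $r\le6\log_2(1/\epsilon)$ and $s\le144m/\epsilon^2$. Lemma 3 applies as soon as $d\ge(16/\gamma)(2s+2)^r$. This quantity is at most $(m/\epsilon)^{C\log(1/\epsilon)}$ for an absolute constant $C$.

*The problem.* Let $\mathcal H$ be the vertex set of $G$. A target is a pair $y=(a,U)$, where $a\in\mathbb F_2^k$ and $U$ is a component of $G_a$. Define
$$l(x,y,h)=\max\Big(\{0\}\cup\big\{1-L\|x-\psi(u)\|:\ u\in U,\ \operatorname{dist}_a(u,h)>N\big\}\Big). \tag{5}$$
This loss takes values in $[0,1]$ and is $L$-Lipschitz in $x$.

*Property 1.* For $t\in[0,1]$, we have $l(x,y,h)\le t$ exactly when $\operatorname{dist}_a(u,h)\le N$ for every $u\in U$ with $L\|x-\psi(u)\|<1-t$. If there is no such $u$, the sublevel set is $\mathcal H$. Otherwise it is an intersection of balls of radius $N$ in $G_a$, and so it is empty or convex. Lemma 1 applies.

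*The distributions.* For a vertex $v$, let $\mathcal D_v$ draw $a$ uniformly and return $x=\psi(v)$ and $y=(a,U_a(v))$, where $U_a(v)$ is the component of $v$ in $G_a$. By Lemma 3(ii), the model $v$ has risk zero.

Let $h\notin\{v,\sigma_0(v)\}$. There is at most one path of length at most $N$ from $v$ to $h$ in $G$. If it exists, it has an edge of nonzero colour, and this edge is absent from $G_a$ with probability $1/2$. Thus $\operatorname{dist}_a(v,h)>N$ with probability at least $1/2$. In that case, taking $u=v$ in Eq. (5) gives loss one. Hence, under $\mathcal D_v$,
$$R(h)\ge1/2\qquad\text{for all }h\notin\{v,\sigma_0(v)\}. \tag{6}$$

*The mechanism.* The training targets contain at most $m<k$ vectors $a_i$. Let $c$ be the lexicographically first nonzero vector orthogonal to all of them. Remove each feature independently with probability $1/2$, and impute with the constant vector $\psi(\sigma_c(v))$.

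Every coordinate of an imputed instance comes from $\psi(v)$ or from $\psi(\sigma_c(v))$. The instance therefore has norm one and, by Lemma 3(i), lies within $\epsilon$ of $\psi(v)$. So the mechanism is $\epsilon$-bounded.

*Property 2.* Condition on the vectors $a_i$, whose law does not depend on $v$. This fixes $c$. Let $v'=\sigma_c(v)$. The edge $vv'$ belongs to every $G_{a_i}$, so the targets are the same under $\mathcal D_v$ and $\mathcal D_{v'}$.

Also $\sigma_c(v')=v$. Under either distribution, each feature of each instance in $T$ is thus taken from $\psi(v)$ or $\psi(v')$ by an independent fair coin. The conditional law of $T$ is the same in the two cases.

The sets $\{v,\sigma_0(v)\}$ and $\{v',\sigma_0(v')\}$ are disjoint, because $c\ne0$. Consequently, conditionally on the $a_i$,
$$\Pr\nolimits_v\big[A(T)\in\{v,\sigma_0(v)\}\big]+\Pr\nolimits_{v'}\big[A(T)\in\{v',\sigma_0(v')\}\big]\le1 .$$
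Average over $v$, using that $\sigma_c$ is a bijection, and then over the $a_i$. For some $v$, the unconditional probability that $A(T)\in\{v,\sigma_0(v)\}$ is at most $1/2$. Eq. (6) completes the proof. ∎

*Remark 1.* We described the fill vector in terms of $v$, but with high probability it can be computed from the incomplete dataset alone. By Lemma 2, distinct vertices of a component have distinct functionals, so the component named by the first target has at most $2^M$ vertices. By Lemma 3(iii), the probability that one of them other than $v$ matches all observed features of the first instance is at most $2^M2^{-8M}\le2^{-m}$.

### A.4 Proofs of the Corollaries

For Corollary 1, take the disjoint union of the graphs, and of the target spaces, built for $(m,\epsilon)=(j,1/(j+1))$ with $j\ge1$. Regard each $\mathbb R^d$ as the first $d$ coordinates of $\ell_2$. Define the loss by Eq. (5), with infinite distance between different graphs.

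The sublevel sets have the same description as before, so Lemma 1 applies. Given $m$ and $\epsilon$, repeat the proof of property 2 in a graph with $j\ge m$ and $1/(j+1)\le\epsilon$. Models in the other graphs have risk one, so Eq. (6) still holds. ∎

For Corollary 2, apply property 2 to $A_0$, and let $v$ be the model of risk zero. Property 1 and Eq. (1) give
$$\hat R_T(A_0(T))\le\hat R_T(v)+1/m\le L\epsilon+1/m ,$$
while $R(A_0(T))\ge1/2$ with probability at least $1/2$. ∎

### A.5 Proof of Theorem 2

Let $\xi$ have density proportional to $\exp(-d\|\xi\|/\rho)$. Then $\|\xi\|$ is Gamma distributed with mean $\rho$. By the triangle inequality, the log density ratio of $x+\xi$ to $x'+\xi$ is at most $d\|x-x'\|/\rho$. Their Kullback–Leibler divergence obeys the same bound. Let $\pi$ be a Borel nearest-point map onto $X$, so that $\|\pi(x+\xi)-x\|\le2\|\xi\|$ for $x\in X$.

Draw indices $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,m\}$, and independent copies $\xi_1,\dots,\xi_n$ of $\xi$. Run the given algorithm on
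$$T'=\big((\pi(\hat x_{i_t}+\xi_t),\,y_{i_t})\big)_{t\le n},$$
and call its output $\hat h$.

Given $(S,T)$, the dataset $T'$ is i.i.d. from a distribution whose risk differs from $\hat R_S$, uniformly over $\mathcal H$, by at most
$$L\Big(2\rho+\frac1m\sum_i\|\hat x_i-x_i\|\Big).$$
Applying the rate $\alpha$ to this distribution gives, for every fixed $h^*$,
$$\mathbb E\hat R_S(\hat h)\le R(h^*)+\alpha(n)+2L\epsilon+4L\rho. \tag{7}$$

Let $V$ consist of the selected indices and the corresponding complete examples. Given $V$, the remaining complete examples $S'$ are i.i.d. from $\mathcal D$. Let $Q_V$ be the law that $T'$ would have, given $V$, if each $\hat x_{i_t}$ were replaced by $x_{i_t}$. The conditional mutual information satisfies
$$I(\hat h;S'\mid V)\le I(T';(S,T)\mid V)\le\mathbb E\,\mathrm{KL}\big(P_{T'\mid S,T,V}\,\|\,Q_V\big)\le\frac d\rho\sum_{t=1}^n\mathbb E\|\hat x_{i_t}-x_{i_t}\|\le\frac{\epsilon dn}{\rho}.$$
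The last step uses the independence of the indices from $(S,T)$.

Theorem 1 of [19] states that, for a loss in $[0,1]$ and an i.i.d. dataset $S'$ of size $m'$,
$$\mathbb E\sum_{z\in S'}\big(R(\hat h)-l(z,\hat h)\big)\le\sqrt{m'\,I(\hat h;S')/2}.$$
Apply this conditionally on $V$, and use $m'\le m$ and Jensen's inequality. The at most $n$ selected examples contribute at most one each. Hence
$$\mathbb E\big[R(\hat h)-\hat R_S(\hat h)\big]\le\frac nm+\sqrt{\frac{\epsilon dn}{2\rho m}}.$$
Adding Eq. (7) proves Eq. (3). The final assertion follows by substitution. ∎

### A.6 Proof of Theorem 3

The construction uses random constraints that leave some bad models unrefuted, as in the examples without uniform convergence of [18].

*The problem.* Let $k=\lfloor d/6\rfloor$, and call the elements of $\mathbb F_2^k$ *letters*. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le2^{-k}$ of the cube. A greedy choice therefore gives unit vectors $w_u\in\{\pm d^{-1/2}\}^d$, one for each letter $u$, at mutual distance at least one.

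Let $\mathcal H=(\mathbb F_2^k\cup\{*\})^n$. A target is $y=(j,F_1,\dots,F_n)$, where $j\le n$ and each $F_i$ is a set of letters. Put
$$l(x,y,h)=\tfrac12\min\{1,2\|x-w_{h_j}\|\}+\tfrac12\,\mathbb 1[h_i\in F_i\text{ for some }i], \tag{8}$$
where the minimum is read as $1$ if $h_j=*$. This loss is $1$-Lipschitz in $x$.

*Property 1.* Say that an example with index $j$ *shows* the letter $u$ at position $j$ if $\|x-w_u\|<1/2$. Each example shows at most one letter. Let $\mathcal H'$ consist of the models whose entry at each position is $*$ or a letter shown there by one of the first $t$ examples. By the AM–GM inequality, $|\mathcal H'|\le(1+t/n)^n$.

Fix $h^*$, and replace its letters that were not shown by $*$. The result lies in $\mathcal H'$, and the second term of Eq. (8) does not increase. If an example shows $h_j^*$ at position $j$ with probability $p_j$, the expected increase in risk is at most $\sum_jp_j(1-p_j)^t\le n/t$. Empirical risk minimization over $\mathcal H'$ on the other $t$ examples adds at most $\sqrt{n\log(1+t/n)/(2t)}$ in expectation.

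*Property 2.* Let $\beta=\lfloor\epsilon n/4\rfloor$. Since $\beta\ge\epsilon n/8$ and $k\ge d/12$, the assumption gives $m\le\beta k/4$. Draw $v\in(\mathbb F_2^k)^n$ and a set $J$ of $\beta$ positions, independently and uniformly.

Under $\mathcal D_v$, the index $j$ is uniform and $x=w_{v_j}$. Independently, each position $i$ is *tested* with probability $1/\beta$. If it is tested, then $F_i=\{u:\langle a,u\rangle\ne\langle a,v_i\rangle\}$ for a fresh uniform $a\in\mathbb F_2^k$. Otherwise $F_i=\emptyset$. The model $v$ has risk zero.

All features of an example are missing if $j\in J$, and none otherwise. Let $K_i$ be the set of letters that lie in none of the training sets $F_i$. Given the targets, $v$ is uniform on $\prod_iK_i$. For each $j\in J$, the imputation draws one letter $v'_j$ uniformly from $K_j$, and fills in $w_{v'_j}$ for all examples with index $j$. Its noise is at most $2\beta/n\le\epsilon$.

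Put $v'_j=v_j$ for $j\notin J$. Given the targets and $J$, the vector $v'$ is uniform on $\prod_iK_i$. The dataset $T$ is a function of the targets and $v'$. Hence $J$ is independent of the triple formed by the targets, $v'$ and the output $h=A(T)$. Given this triple and $J$, each $v_j$ with $j\in J$ is still uniform on $K_j$.

Let $\Gamma=\{j:h_j=v'_j\}$ and $\tau=\mathbb E|\Gamma|/n$. The first term of Eq. (8) equals $1/2$ whenever $j\notin\Gamma\cup J$. Its contribution to $\mathbb ER(h)$ is therefore at least
$$\tfrac12\max\{0,\tfrac34-\tau\}\ge\tfrac1{16}\big(\tfrac34-\tau\big).$$

The set $K_j$ is a singleton only if position $j$ was tested at least $k$ times. By Markov's inequality, this has probability at most $m/(\beta k)\le1/4$. Let $Z\le\beta$ count the positions $j\in\Gamma\cap J$ with $v_j\ne v'_j$. The independence above gives $\mathbb EZ\ge\frac\beta2(\tau-\frac14)$.

On a fresh example, each of these $Z$ positions satisfies $h_j\in F_j$ independently with probability $1/(2\beta)$. At least one does so with probability $1-(1-\frac1{2\beta})^Z\ge Z/(4\beta)$. The second term of Eq. (8) thus contributes at least $\frac1{16}(\tau-\frac14)$.

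The two contributions sum to at least $1/32$. This is an average over $(v,J)$, so the bound holds for some fixed pair. ∎

## References

1. Arzhantseva, G., Guentner, E., Špakula, J.: Coarse non-amenability and coarse embeddings. Geometric and Functional Analysis **22**(1), 22–36 (2012)
2. Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E.: Naive imputation implicitly regularizes high-dimensional linear models. In: ICML (2023)
3. Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., Steurer, D.: Making the long code shorter. SIAM Journal on Computing **44**(5), 1287–1324 (2015)
4. Ben-David, S.: 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv:1507.05307 (2015)
5. Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., Zuckerman, D.: Optimal testing of Reed–Muller codes. In: FOCS (2010)
6. Blanc, G., Valiant, G.: Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548 (2024)
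7. Bullins, B., Hazan, E., Koren, T.: The limits of learning with missing data. In: NIPS (2016)
8. Campagner, A.: Missing but not missed: On learnability under imputation. In: ECML PKDD (2025)
9. Canonne, C., Hopkins, S., Li, J., Liu, A., Narayanan, S.: The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In: FOCS (2023)
10. Hardt, M., Talwar, K.: On the geometry of differential privacy. In: STOC (2010)
11. Kou, Y., Wang, Y., Meka, R.: Learning with erasures. arXiv:2612.39885
12. Lazebnik, F., Ustimenko, V.A.: Explicit construction of graphs with an arbitrary large girth and of large size. Discrete Applied Mathematics **60**, 275–284 (1995)
13. Le Morvan, M., Josse, J., Scornet, E., Varoquaux, G.: What's a good imputation to predict with missing values? In: NeurIPS (2021)
14. Lechner, T., Bie, A., Kamath, G.: On the learnability of distribution classes with adaptive adversaries. In: ICML (2025)
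15. Littlestone, N., Warmuth, M.: Relating data compression and learnability. Manuscript (1986)
16. MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)
17. Ostrovskii, M.I.: Low-distortion embeddings of graphs with large girth. Journal of Functional Analysis **262**(8), 3548–3555 (2012)
18. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. Journal of Machine Learning Research **11**, 2635–2670 (2010)
19. Xu, A., Raginsky, M.: Information-theoretic analysis of generalization capability of learning algorithms. In: NIPS (2017)
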